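# Worst-case complexity of residual methods far from the solution of a strongly monotone system with Lipschitz continuous Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems $F(x)=0$ in which $F$ is $\mu$-strongly monotone and has an $L_J$-Lipschitz Jacobian. Let $\kappa\mu$ bound the norm of the Jacobian at the solution, let $D$ bound the initial distance to the solution, and set $H=L_JD/\mu$. The $\mathcal O(|\log(\epsilon)|)$ bounds of Grapiglia and Chorobura for methods that move along the residual contain a factor at least quadratic in $H$. We show that residual steps, with stepsizes computed from these constants, reach $f=\frac12\|F\|^2\le\epsilon$ within $\mathcal O(H+\kappa^2\log(\kappa^2\mu^2D^2/\epsilon))$ evaluations for small $\epsilon$. In high dimension, no deterministic derivative-free method improves the term $H$, even if the Jacobian at the solution is $\mu I$. For residual methods, the gain requires nonmonotonicity: on a system in four variables, every choice of stepsizes that keeps $f$ below twice its initial value needs $\Omega(H^2)$ iterations. For $H\ge\kappa^2\ge4$ and small $\epsilon$, we determine the complexity of residual methods up to absolute constants, for every bound on the allowed increase of $f$.

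**Keywords** Nonlinear systems of equations · Nonmonotone methods · Strongly monotone mappings · Lower complexity bounds

## 1 Introduction

### 1.1 Motivation and Contributions

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. Derivative-free solvers for $F(x)=0$ such as DF-SANE [6] and N-DF-SANE [3] generate *residual sequences*, that is, sequences of the form
$$x_{k+1}=x_k-\alpha_kF(x_k),\qquad \alpha_k\in\mathbb R. \tag{1}$$
Their line searches allow the merit function $f(x)=\frac12\|F(x)\|^2$ to increase. Grapiglia and Chorobura [5] analyzed a class of such methods, in which a step with backtracking factor $\tau_k\in(0,1]$ is accepted if
$$f(x_{k+1})\le f(x_k)+\nu_k+\theta_k-\rho\tau_k^2f(x_k), \tag{2}$$
where $\rho>0$ and $\{\nu_k\}$, $\{\theta_k\}$ are nonnegative and summable. Assuming that $F$ is $\mu$-strongly monotone and $J$ is $L_J$-Lipschitz, they gave two methods that reach $f(x_k)\le\epsilon$ with $\mathcal O(|\log(\epsilon)|)$ evaluations.

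These assumptions provide no Lipschitz constant for $F$ itself. The difficulty of a problem with zero $x^*$ therefore has two separate sources, measured by
$$\kappa\ge\frac{\|J(x^*)\|}{\mu}\qquad\text{and}\qquad H=\frac{L_JD}{\mu},\quad\text{where } D\ge\|x_0-x^*\|.$$
The first is the conditioning at the solution. The second is the nonlinearity between $x_0$ and the solution. For the smallest admissible $\kappa$ and $D$, formulas (12), (41) and (56) of [5] show that the factor multiplying $|\log(\epsilon)|$ there is at least of order $\max\{H,\kappa\}^2$, however the parameters are tuned. A linear example shows that $\kappa^2$ is unavoidable for (1). We ask whether the same is true of $H^2$.

The answer depends on how much nonmonotonicity is allowed. We say that a sequence has *overshoot at most* $\Delta\in[0,+\infty]$ if
$$f(x_k)\le f(x_0)+\Delta\quad\text{for all }k.$$
Under (2) this holds with $\Delta=\sum_k(\nu_k+\theta_k)$. For $\epsilon\le c_0\mu^2D^2$, where $c_0$ is an absolute constant, we prove the following.

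1. A method in the class of [5], which uses the constants $L_J,\mu,\kappa,D$, needs $\mathcal O(H+\kappa^2\log(\kappa^2\mu^2D^2/\epsilon))$ evaluations (Theorem 1).
2. In dimension of order $H$, every deterministic method that only evaluates $F$ needs $\Omega(H)$ evaluations, even when $J(x^*)=\mu I$ (Theorem 2).
3. There is a system with $n=4$ and $J(x^*)=\mu I$ on which every residual sequence with $f(x_k)\le2f(x_0)$ needs $\Omega(H^2)$ iterations (Theorem 3). This applies to the two methods of [5] for strongly monotone mappings and, after rescaling, to DF-SANE and N-DF-SANE as implemented there.
4. If $H\ge\kappa^2\ge4$, the optimal complexity of residual methods with overshoot at most $\Delta$ is (Corollary 1)
$$\Theta\left(H+\min\left\{H,\frac{L_J^2D^4}{\Delta}\right\}^2+\kappa^2\log\frac{\kappa^2\mu^2D^2}{\epsilon}\right). \tag{3}$$

The general bound in [5, Theorem 1] gets worse as more nonmonotonicity is allowed. By (3), the best achievable cost in the strongly monotone case gets better. Its $\epsilon$-independent part has order $H^2$ for $\Delta\le\mu L_JD^3$, and order $H$ for $\Delta\ge L_J^2D^4/\sqrt H$.

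### 1.2 Related Literature

On the ball of radius $D$ around $x^*$, the mapping $F$ is Lipschitz with constant $(\kappa+H)\mu$. The classical analysis of (1), due to Zarantonello [16], thus gives $\mathcal O((\kappa+H)^2|\log(\epsilon)|)$ iterations. The extragradient method, which is not of the form (1), needs $\mathcal O((\kappa+H)|\log(\epsilon)|)$ iterations [14, 1]. The standard lower bounds [1, 18, 11] use affine mappings. For these, $\kappa$ is the global condition number, so they give no information about the dependence on $H$ for fixed $\kappa$.

Our upper bound rests on *star-cocoercivity*, the inequality $\|F(x)\|^2\le\ell\langle F(x),x-x^*\rangle$. This condition is used as an assumption in [7, 4], and the convergence argument for (1) based on it is known. The new point is that it holds automatically with $\ell=\mathcal O((H+\kappa^2)\mu)$. The usual estimate is $\ell=(H+\kappa)^2\mu$.

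Methods that use $J$ belong to a different oracle model. See [8, 17] for monotone problems, and [15] for matching bounds on the global phase of Gauss–Newton methods. For monotone $(L_0,L_1)$-Lipschitz operators, a different class, the additive cost of a distant starting point is determined up to a logarithmic factor in [13].

Our lower bounds borrow three tools: the parallel sum of monotone mappings [12], a shift matrix of the kind used by Park and Ryu [11], and the resisting oracle argument [9, 2]. The main work is to join a difficult linear system to a perfectly conditioned solution while preserving monotonicity and a dimension-free bound on $L_J$.

### 1.3 Contents

Section 2 presents the method and its upper bound. Section 3 builds the mappings used in the examples. Section 4 proves the lower bounds and (3).

### 1.4 Notations

Norms are Euclidean, or the induced operator norms. For a square matrix $X$, not necessarily symmetric, $X\succeq cI$ means that $\langle Xv,v\rangle\ge c\|v\|^2$ for all $v$. The matrix $S$ is the rotation of $\mathbb R^2$ by $\pi/2$. A constant is *absolute* if it depends on neither the dimension nor any parameter. A mapping is *regular* if it is continuously differentiable and its Jacobian is Lipschitz with an absolute constant. We use the conventions $1/0=+\infty$ and $1/\infty=0$.

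## 2 A Residual Method with Prescribed Overshoot

We work under the following assumptions, with $L_J,\mu,D>0$.

**A1** $F$ is continuously differentiable and $J$ is $L_J$-Lipschitz on $\mathbb R^n$.

**A2** $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

**A3** The zero $x^*$ of $F$ satisfies $\|J(x^*)\|\le\kappa\mu$ and $\|x_0-x^*\|\le D$.

Under A1 and A2 the zero exists and is unique [10], so A3 only names two constants. Necessarily $\kappa\ge1$. Define
$$\Lambda(R)=\kappa\mu+L_JR,\qquad \ell(R)=16\max\{L_JR,\kappa^2\mu\}.$$
Then $F$ is $\Lambda(R)$-Lipschitz on the ball of radius $R$ around $x^*$, and $\Lambda(R)\le\ell(R)/8$.

The first lemma uses monotonicity between $x$ and a point close to $x^*$, where $F$ is small.

**Lemma 1** *Suppose that A1–A3 hold. If $\|x-x^*\|\le R$, then*
$$\|F(x)\|^2\le\ell(R)\,\langle F(x),x-x^*\rangle. \tag{4}$$

*Proof* Assume $x^*=0$, and write $d=\|x\|$ and $\Phi=\langle F(x),x\rangle\ge\mu d^2$. By A1 and A3,
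$$\|F(y)\|\le\kappa\mu\|y\|+\tfrac12L_J\|y\|^2\quad\text{for all }y. \tag{5}$$

**Case I:** $\|F(x)\|\le4\kappa\mu d$. Then $\|F(x)\|^2\le16\kappa^2\mu\,\Phi$.

**Case II:** $\|F(x)\|>4\kappa\mu d$. Then $d>0$, and (5) gives $\|F(x)\|\le\frac23L_Jd^2$. Let $y=F(x)/(4L_Jd)$ and $s=\|y\|$, so that $s\le d$. From $\langle F(x)-F(y),x-y\rangle\ge0$ and (5),
$$s\|F(x)\|=\langle F(x),y\rangle\le\Phi+2d\|F(y)\|\le\Phi+s(2\kappa\mu d+L_Jds)\le\Phi+\tfrac34s\|F(x)\|.$$
Hence $s\|F(x)\|\le4\Phi$, that is, $\|F(x)\|^2\le16L_Jd\,\Phi$. □

By (4), the stepsize $1/\ell(R)$ reduces the distance to $x^*$, although it may increase $f$. The method below shortens this step only when $f$ is large compared with $\Delta$.

> **Algorithm 1.**
>
> **Step 0.** Given $x_0$, the constants in A1–A3 and $\Delta\in[0,+\infty]$, set $R_0=D$, $\bar\alpha=\Delta/(\Lambda(D)^2\ell(D)D^2)$ and $k:=0$.
>
> **Step 1.** Set $\ell_k=\ell(R_k)$, $\Lambda_k=\Lambda(R_k)$ and
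> $$\alpha_k=\begin{cases}1/\ell_k,&\text{if }f(x_k)\le\Delta/4,\\ \min\left\{1/\ell_k,\ \max\{\mu/\Lambda_k^2,\bar\alpha\}\right\},&\text{otherwise.}\end{cases}$$
>
> **Step 2.** Set $x_{k+1}=x_k-\alpha_kF(x_k)$ and $R_{k+1}=R_k\sqrt{1-\mu\alpha_k}$. Increase $k$ by one and return to Step 1.

Each iteration uses one evaluation of $F$.

**Lemma 2** *Suppose that A1–A3 hold. The sequence generated by Algorithm 1 has overshoot at most $\Delta$, and*
$$\|x_k-x^*\|\le R_k\ \text{ for all }k,\qquad\sum_{k\ge0}\alpha_k\|F(x_k)\|^2\le\ell_0D^2. \tag{6}$$

*Proof* Let $d_k=\|x_k-x^*\|$ and $\Phi_k=\langle F(x_k),x_k-x^*\rangle$. If $d_k\le R_k$, then (4) and $\alpha_k\le1/\ell_k$ give
$$d_{k+1}^2=d_k^2-2\alpha_k\Phi_k+\alpha_k^2\|F(x_k)\|^2\le d_k^2-\alpha_k\Phi_k\le(1-\mu\alpha_k)d_k^2.$$
By induction $d_k\le R_k$ for all $k$, and $\sum_k\alpha_k\Phi_k\le D^2$. Together with (4), this proves (6).

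Both $x_k$ and $x_{k+1}$ lie within distance $R_k$ of $x^*$. Expanding $\|F(x_k)+(F(x_{k+1})-F(x_k))\|^2$ and using A2, we get
$$f(x_{k+1})\le(1-2\mu\alpha_k+\alpha_k^2\Lambda_k^2)f(x_k)\le2f(x_k). \tag{7}$$

Let $\Delta<+\infty$ and $m_k=\max\{f(x_k),\Delta/2\}$. If $f(x_k)\le\Delta/4$ or $\alpha_k\le\mu/\Lambda_k^2$, then (7) gives $m_{k+1}\le m_k$. Otherwise $\alpha_k\le\bar\alpha$, and (7) gives
$$m_{k+1}\le m_k+\tfrac12\bar\alpha\Lambda_0^2\,\alpha_k\|F(x_k)\|^2.$$
Summing and using (6), we obtain $f(x_k)\le m_k\le m_0+\Delta/2\le f(x_0)+\Delta$. □

**Theorem 1** *Suppose that A1–A3 hold and let $0<\epsilon\le\mu^2D^2/2$. Algorithm 1 generates $x_T$ with $f(x_T)\le\epsilon$ for some*
$$T\le112H+32\kappa^2\log_2\frac{\kappa^2\mu^2D^2}{\epsilon}+\min\left\{5H^2,\ 2\left(\frac{\Lambda_0\ell_0D^2}{\Delta}\right)^2\right\}. \tag{8}$$

*Proof* The stepsizes are at least $\min\{1/\ell_0,\mu/\Lambda_0^2\}$, so $R_k\to0$. Let
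$$I_j=\{k:2^{-j-1}D<R_k\le2^{-j}D\}.$$
Since $R_{k+1}^2\le e^{-\mu\alpha_k}R_k^2$ and $\mu\alpha_k\le1/16$,
$$\sum_{k\in I_j}\mu\alpha_k\le\log4+\tfrac1{16}\le2. \tag{9}$$
Let $N=\lceil\log_2(\Lambda_0D/\sqrt{2\epsilon})\rceil$ and $T=|I_0|+\dots+|I_{N-1}|$. Then $\|F(x_T)\|\le\Lambda_0R_T\le\sqrt{2\epsilon}$. From $\Lambda_0\le(1+H/\kappa^2)\kappa^2\mu$ and $\mu D\ge\sqrt{2\epsilon}$, we get
$$N\le\frac{3H}{2\kappa^2}+\log_2\frac{\kappa^2\mu^2D^2}{\epsilon}. \tag{10}$$

Call iteration $k$ *long* if $\alpha_k=1/\ell_k$, and *short* otherwise. By (9), $I_j$ contains at most $32(2^{-j}H+\kappa^2)$ long iterations. So at most $64H+32\kappa^2N$ of the first $T$ iterations are long. With (10), this gives the first two terms of (8).

At a short iteration, $\mu/\Lambda_k^2\le\alpha_k<1/\ell_k$. Hence $\Lambda_k>4\kappa\mu$, and so $\Lambda_k<\frac43L_JR_k$. For $k\in I_j$, it follows that $\mu\alpha_k\ge\frac9{16}4^jH^{-2}$. By (9), the number of short iterations is at most $\frac{32}9H^2\sum_j4^{-j}\le5H^2$.

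If $0<\Delta<+\infty$, a short iteration also satisfies $\alpha_k\|F(x_k)\|^2\ge\bar\alpha\Delta/2$. By (6), there are at most $2\ell_0D^2/(\bar\alpha\Delta)=2(\Lambda_0\ell_0D^2/\Delta)^2$ of them. If $\Delta=+\infty$, there are none. □

*Remark 1* Algorithm 1 is an instance of [5, Algorithm 1]. Its stepsizes lie in a compact subinterval of $(0,+\infty)$, so they can serve as the coefficients $\sigma_k$ there. Take $\nu_k=(1+\rho)f(x_k)$, which is summable by (6). By (7), the first trial step then passes the test (2).

## 3 Monotone Mappings with Vanishing Jacobian at a Zero

We construct monotone mappings that vanish to first order at the origin and are linear on a half-space. Points of $\mathbb R\times\mathbb R^m$ are written $(t,z)$, and we put $\xi=\|z\|$ and $s=\max\{-t,0\}$.

Fix a convex $C^\infty$ function $w$ with $w(t)=1-t$ for $t\le1/2$ and $w(t)=0$ for $t\ge3/2$. It can be obtained by mollifying $\max\{1-t,0\}$. Define
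$$W(t,\xi)=\begin{cases}w(t),&t\ge0,\\[2pt] 1+\dfrac{s\xi}{\xi+2s},&t<0,\end{cases}\qquad\gamma=1-We^{-\xi},\qquad g=1-(1+\xi)e^{-\xi},$$
and
$$P(t,z)=\big(w'(t)\,g-s^2,\ \gamma z\big).$$

**Lemma 3** *The mapping $P$ is regular and monotone, $P(0)=0$, $P'(0)=0$, and $P(t,z)=(0,z)$ for $t\ge3/2$. Moreover, $\gamma\ge0$ and*
$$P'(t,z)=\begin{pmatrix}w''g+2s&p^T\\ q&M\end{pmatrix},\qquad M=M^T\succeq\gamma I,\quad\|M\|\le3\gamma,\quad\|p\|,\|q\|\le2\gamma. \tag{11}$$

*Proof* Let $\varphi(z)=e^{-\xi}z=\nabla_zg$. Outside the set $X=\{t=0\}\cup\{z=0\}$, the mapping $P$ is smooth, and its Jacobian has the form (11) with
$$p=w'\varphi,\qquad q=-W_t\varphi,\qquad M=\gamma I+(W-W_\xi)e^{-\xi}\frac{zz^T}{\xi}. \tag{12}$$
For $t<0$,
$$W_t=-\frac{\xi^2}{(\xi+2s)^2},\qquad W_\xi=\frac{2s^2}{(\xi+2s)^2}. \tag{13}$$
Thus, for either sign of $t$, we have $|w'|\le1$, $|W_t|\le1$ and $0\le W-W_\xi\le W\le1+\xi/2$. Since $e^\xi\ge1+\xi+\xi^2/2$,
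$$2\gamma\ge(\xi+\xi^2)e^{-\xi}. \tag{14}$$
The bounds in (11) follow from (12) and (14).

Next we prove regularity. The function $W$ is continuous. By (13), $W_t$ and $W_\xi$ are continuous across $t=0$ when $\xi>0$. As $z\to0$, the vectors $p$, $q$ and the rank-one term in $M$ tend to zero. Hence the Jacobian extends continuously to $X$. Integrating it along segments that meet $X$ in finitely many points, and passing to the limit, shows that $P$ is $C^1$. By the same argument, it suffices to bound $P''$ outside $X$.

In the first component of $P$, the functions $w',w'',w''',g,\varphi,\varphi'$ are bounded. The second component is $z-W\varphi$. With absolute constants, and with derivatives taken in $(t,z)$,
$$\|\varphi\|=\xi e^{-\xi},\qquad\|\varphi'\|+\|\varphi''\|=\mathcal O\big((1+\xi)e^{-\xi}\big),$$
$$|W|\le1+\xi/2,\qquad\|\nabla W\|=\mathcal O(1),\qquad\|\nabla^2W\|=\mathcal O(1+1/\xi).$$
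For $t<0$, the last estimate holds because the partial derivatives of the functions in (13) are at most $4/\xi$ in absolute value, and $\|\nabla^2_z\xi\|\le1/\xi$. The product rule now bounds $P''$ by an absolute constant.

For monotonicity, note that $w''g\ge0$. By (11), it is enough to check that $\|p+q\|^2\le8s\gamma$. For $t\ge0$ we have $p+q=0$. For $t<0$,
$$\|p+q\|=\left(1-\frac{\xi^2}{(\xi+2s)^2}\right)\xi e^{-\xi}\le\min\{\xi,4s\}\,e^{-\xi},$$
so $\|p+q\|^2\le4s\xi e^{-\xi}\le8s\gamma$ by (14). The remaining claims follow by substitution. □

Let $L_P\ge1$ be an absolute Lipschitz constant for $P'$. The next lemma replaces the identity on the half-space $t\ge3/2$ by a nonsymmetric matrix. It is essential that the regularity constant does not depend on this matrix.

**Lemma 4** *For every skew-symmetric $K\in\mathbb R^{m\times m}$, there is a regular monotone mapping $G_K$ on $\mathbb R\times\mathbb R^m$ with $G_K(0)=0$, $G_K'(0)=0$ and*
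$$G_K(t,r)=\big(0,(I+K)^{-1}r\big)\quad\text{for }t\ge3/2. \tag{15}$$

*Proof* Let $\hat K=\operatorname{diag}(0,K)$ and $\Psi(u)=u+\hat KP(u)$. We claim that, for all $u$,
$$\|(I+\hat KP'(u))^{-1}\|\le6,\qquad\|(I+P'(u)\hat K)^{-1}\|\le6. \tag{16}$$
The matrix $I+\hat KP'(u)$ maps $(\tau,\zeta)$ to $(\tau,\omega)$, where $\omega=\zeta+Kv$ and $v=M\zeta+\tau q$. Suppose that $\|(\tau,\omega)\|\le1$. If $\gamma=0$, then $v=0$ and $\zeta=\omega$. If $\gamma>0$, then (11) and $\langle v,Kv\rangle=0$ give
$$\gamma\|\zeta\|^2-2\gamma\|\zeta\|\le\langle v,\zeta\rangle=\langle v,\omega\rangle\le3\gamma\|\zeta\|+2\gamma,$$
so $\|\zeta\|\le5.4$. In both cases $\|(\tau,\zeta)\|\le6$, which proves the first bound. The transpose of $I+P'(u)\hat K$ is $I-\hat KP'(u)^T$. The second bound therefore follows in the same way, with $-K$ and $p$ in place of $K$ and $q$.

Hadamard's theorem [10] states that a $C^1$ mapping of a Euclidean space into itself whose Jacobians have uniformly bounded inverses is a diffeomorphism onto that space. Thus $\Psi^{-1}$ exists, and it is $6$-Lipschitz by (16). Set $G_K=P\circ\Psi^{-1}$.

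Let $x_i=\Psi(u_i)$ and $X_i=P'(u_i)$ for $i=1,2$. Since $\hat K$ is skew-symmetric,
$$\langle G_K(x_1)-G_K(x_2),x_1-x_2\rangle=\langle P(u_1)-P(u_2),u_1-u_2\rangle\ge0.$$
Also $G_K'(x_i)=X_i(I+\hat KX_i)^{-1}=(I+X_i\hat K)^{-1}X_i$, and hence
$$G_K'(x_1)-G_K'(x_2)=(I+X_1\hat K)^{-1}(X_1-X_2)(I+\hat KX_2)^{-1}.$$
So $G_K'$ is $6^3L_P$-Lipschitz. The remaining claims hold because $\Psi(0)=0$ and $\Psi(t,z)=(t,(I+K)z)$ for $t\ge3/2$. □

From now on, $\eta$ is a fixed nondecreasing $C^\infty$ function with $\eta=0$ on $(-\infty,1/2]$, $\eta=1$ on $[1,+\infty)$ and $\eta'\le4$.

Gluing $G_{-S}$ to a reflected copy of $P$ gives a mapping that is a pure rotation field on a small disc. A disc of radius $\delta$ costs only $\mathcal O(\delta^2)$ in monotonicity.

**Lemma 5** *Let $c_1=1/(480L_P)$, $\lambda\in(0,1]$ and $\delta=\sqrt{c_1\lambda}$. There is a regular mapping $\Gamma$ on $\mathbb R\times\mathbb R^2$, with $\Gamma(0)=0$ and $\Gamma'(0)=0$, such that:*

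*(a) $\Gamma'(t,r)\succeq0$ for $t\le3$, and $\Gamma'\succeq-\frac\lambda4I$ everywhere;*

*(b) $\Gamma(4,r)=(0,\frac12Sr)$ whenever $\|r\|\le\delta$;*

*(c) for every $r$, the second block of $\Gamma(4,r)$ is $\frac12Sr$ plus a multiple of $r$.*

*Proof* Write $u=(t,r)$, $\bar u=(4,0)$, $d=\|u-\bar u\|$ and $\Sigma=\operatorname{diag}(-1,1,1)$. The mapping $\check P(u)=\Sigma P(\Sigma(u-\bar u))$ is regular and monotone. It equals $(0,r)$ for $t\le5/2$, and it satisfies
$$\|\check P(u)\|\le\tfrac12L_Pd^2,\qquad\|\check P'(u)\|\le L_Pd. \tag{17}$$

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi(\tau)=\tau$ on $[2,4]$ and $\chi=5$ on $[6,+\infty)$. Let $h(v)=\chi(\|v\|)v/\|v\|$, with $h(0)=0$. Then $\|h\|\le5$, the derivatives $h'$ and $h''$ are bounded, $h'\succeq0$, and $h'(v)=I$ for $2\le\|v\|\le4$. Define
$$Y(u)=\eta\!\left(\frac d{4\delta}\right)\check P(u)+12L_P\delta^2\,(1-\eta(d))\,h\!\left(\frac{u-\bar u}\delta\right).$$
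The derivatives of order $j=1,2$ of the first cutoff are $\mathcal O(\delta^{-j})$ and vanish for $d\ge4\delta$. So the first term is regular by (17). The second term has second derivative bounded by an absolute constant. Hence $Y$ is regular.

Note that $4\delta<1/2$. We bound $Y'$ in three regions.

- For $d\le2\delta$, the first term vanishes and $Y'=12L_P\delta h'\succeq0$.
- For $2\delta\le d\le4\delta$, the Jacobian of the first term has norm at most $4L_P\delta+8L_P\delta$ by (17). The Jacobian of the second is $12L_P\delta I$. So $Y'\succeq0$.
- For $d\ge4\delta$, the first term is $\check P$. The only contribution that can be indefinite comes from differentiating $\eta(d)$. Its norm is at most $240L_P\delta^2=\lambda/2$, and it vanishes for $d\ge1$.

Now set
$$\Gamma(u)=\begin{cases}G_{-S}(u),&t\le2,\\ \frac12Y(u)+\frac12(0,Sr),&t\ge2.\end{cases}$$
Since $(I-S)^{-1}=\frac12(I+S)$, both expressions equal $(0,\frac12(I+S)r)$ for $3/2\le t\le5/2$. Hence $\Gamma$ is regular and satisfies (a). Property (b) holds because $Y=0$ for $d\le\delta$. Property (c) holds because the second block of $Y$ is always a multiple of $r$. □

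The last ingredient supplies strong monotonicity. On part of the hyperplane $t=4$, it does so without creating a component along $e_0=(1,0,\dots,0)$, the direction of the variable $t$.

**Lemma 6** *Let $0<4\mu\le\lambda\le1$, let $a$ be a unit vector, and define*
$$E(x)=\mu x+(\lambda-\mu)\,\eta(\|x\|/\lambda)\,x-4\lambda\,\eta(\langle a,x\rangle/32)\,e_0.$$
*Then $E$ is regular, $E(0)=0$ and $E'(0)=\mu I$. Moreover, $E'\succeq\mu I$ everywhere, $E'(x)\succeq\frac\lambda2I$ for $\|x\|\ge1$, and*
$$E(x)=\lambda(x-4e_0)\quad\text{whenever }\langle a,x\rangle\ge32. \tag{18}$$

*Proof* The middle term is $(\lambda-\mu)\lambda\,\phi(x/\lambda)$, where $\phi(v)=\eta(\|v\|)v$ has $\phi'\succeq0$ and bounded $\phi''$. For $\|x\|\ge\lambda$, the first two terms add up to $\lambda x$. The last term has bounded second derivative, it vanishes for $\|x\|\le16$, and its Jacobian has norm at most $\lambda/2$. These facts give all the claims. □

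## 4 Lower Complexity Bounds

In this section, $c_0\in(0,1/2]$ is a sufficiently small absolute constant and $H_0$ is a sufficiently large one. The numbers $L_J,\mu,D>0$ are given.

*Remark 2* Our examples are built in normalized form. For a small parameter $\hat\mu$, we construct a regular $\hat\mu$-strongly monotone mapping $\hat F$ whose Jacobian at its zero is $\hat\mu I$. An absolute constant $C$ bounds both the Lipschitz constant of $\hat F'$ and the initial distance to the zero. If we take $\hat\mu=C^2/H$, then
$$F(x)=\frac{L_JD^2}{C^3}\,\hat F\!\left(\frac{Cx}D\right)$$
satisfies A1–A3 with $J(x^*)=\mu I$. This rescaling preserves residual sequences and multiplies $f$ by $L_J^2D^4/C^6$. In particular, $\hat f\ge\hat\mu^2$ becomes $f\ge\mu^2D^2/C^2$. In the next two proofs we work with the normalized problem and omit the hats.

A *deterministic derivative-free method* chooses each point $x_{k+1}$ as an arbitrary function of the problem constants and of $x_0,F(x_0),\dots,F(x_k)$. Trial points and the output count among the $x_k$.

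**Theorem 2** *Let $H\ge H_0$. For every deterministic derivative-free method, there is a problem of dimension $n=\mathcal O(H)$, satisfying A1–A3 with $J(x^*)=\mu I$, such that*
$$f(x_k)>c_0\mu^2D^2\quad\text{for all }k\le c_0H.$$
*There is also one such problem on which this inequality holds for every residual sequence.*

*Proof* Let $\lambda=4\mu\le1$, $N=\lfloor1/\lambda\rfloor$ and $m=2N$. Define the orthogonal matrix $Z$ by $Ze_i=e_{i+1}$ for $1\le i<m$ and $Ze_m=-e_1$. Since $Z^m=-I$, the matrix $A=\frac12(I-Z)$ is invertible. Since $A+A^T=2A^TA$, the matrix $K=A^{-1}-I$ is skew-symmetric.

Let $b\in\mathbb R^m$ have entries $b_i=\beta(1+2\lambda)^{-i}$, and let $b^+$ be obtained from $b$ by setting its first $N$ entries to zero. Choose $\beta>0$ so that $\|b^+\|=32$. Then $\|b\|\le32(1+e^2)$, and $(A+\lambda I)b$ is a multiple of $e_1$.

Take $E$ from Lemma 6 with $a=(0,b^+/32)$, and set
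$$\bar F=G_K+E,\qquad\bar x=(4,b).$$
By Lemmas 4 and 6, $\bar F$ is regular and $\mu$-strongly monotone, with $\bar F(0)=0$ and $\bar F'(0)=\mu I$.

Let $V_j=\{0\}\times\operatorname{span}\{e_1,\dots,e_j\}$, with $V_0=\{0\}$. If $(0,v)\in V_j$ and $j\le N$, then $\langle a,\bar x+(0,v)\rangle=32$. So (15) and (18) give
$$\bar F(\bar x+(0,v))=\big(0,(A+\lambda I)(b+v)\big)\in V_{j+1},\qquad\|\bar x+(0,v)\|\ge32. \tag{19}$$
Thus every residual sequence for $\bar F$ starting at $\bar x$ satisfies $x_k\in\bar x+V_k$ and $\|\bar F(x_k)\|\ge32\mu$ for $k\le N$. Since $N$ is of order $H$, the last assertion follows from Remark 2.

For a general method, let $n=3N+1$ and $x_0=0$. Given a matrix $Q$ with orthonormal columns $Q_0,\dots,Q_m\in\mathbb R^n$, define
$$F(x)=Q\bar F(\bar x+Q^Tx)+\mu(I-QQ^T)x.$$
This mapping is regular and $\mu$-strongly monotone. Its zero is $x^*=-Q\bar x$, and $J(x^*)=\mu I$.

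We choose $Q$ while the method runs. For $k=0,\dots,N-1$, once $x_k$ is known, choose $Q_{k+1}$ orthogonal to $x_0,\dots,x_k$ and to $Q_1,\dots,Q_k$. Once $x_N$ is known, choose the remaining $N+1$ columns orthogonal to $x_0,\dots,x_N$ and to $Q_1,\dots,Q_N$.

These choices ensure that $Q^Tx_k\in V_k$ for $k\le N$. By (19), $F(x_k)$ depends only on $x_k$ and $Q_1,\dots,Q_{k+1}$. So each value can be returned to the method before the later columns are chosen, and it agrees with the final $F$. Finally, (19) gives $\|x_k-x^*\|\ge\|\bar x+Q^Tx_k\|\ge32$. Hence $\|F(x_k)\|\ge32\mu$ for $k\le N$, and Remark 2 completes the proof. □

The next result applies to stepsizes of any sign and size, even if they are chosen with full knowledge of $F$.

**Theorem 3** *Let $\Delta\ge0$ and suppose that $H_\Delta:=\min\{H,L_J^2D^4/\Delta\}\ge H_0$. There is a problem with $n=4$, satisfying A1–A3 with $J(x^*)=\mu I$ and $f(x_0)\ge\Delta$, with the following property. Every residual sequence such that*
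$$f(x_k)\le2f(x_0)\ \text{ for }k\le T\qquad\text{and}\qquad f(x_T)\le c_0\mu^2D^2$$
*has $T\ge c_0H_\Delta^2$.*

*Proof* In normalized units, set $\lambda=\max\{4\mu,32\Delta/c_1\}$ and $\delta=\sqrt{c_1\lambda}$. By Remark 2, $\lambda\le C'/H_\Delta$ for an absolute constant $C'$. So $\lambda$ is as small as needed when $H_0$ is large.

Write $x=(t,r,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Take $\Gamma$ from Lemma 5 and $E$ from Lemma 6, with $\langle a,x\rangle=y$. Define
$$F(x)=(\Gamma(t,r),0)+E(x).$$
This mapping is regular, $F(0)=0$ and $J(0)=\mu I$. For $t\le3$ we have $J\succeq\mu I$. For $t>3$ we have $J\succeq(\frac\lambda2-\frac\lambda4)I$, and $\lambda/4\ge\mu$. So $F$ is $\mu$-strongly monotone.

By Lemma 5(b) and (18),
$$F(4,r,y)=\big(0,\ \lambda r+\tfrac12Sr,\ \lambda y\big)\quad\text{if }\|r\|\le\delta\text{ and }y\ge32. \tag{20}$$
The middle block of $E$ is always a multiple of $r$, and $Sr\perp r$. So Lemma 5(c) gives
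$$\|F(4,r,y)\|\ge\tfrac12\|r\|\quad\text{for all }r,y. \tag{21}$$

Let $x_0=(4,r_0,64)$ with $\|r_0\|=\delta/2$. By (20), $\|F(x_0)\|^2=\delta^2/16+\mathcal O(\lambda^2)$. Since $\delta^2=c_1\lambda$, for small $\lambda$ we have
$$\Delta\le\delta^2/32\le f(x_0)\le\delta^2/16.$$
Together with (21), this shows that
$$t=4\ \text{ and }\ f(x)\le2f(x_0)\quad\Longrightarrow\quad\|r\|\le\delta. \tag{22}$$

Consider a residual sequence $x_k=(t_k,r_k,y_k)$ with $f(x_k)\le2f(x_0)$ for $k\le T$, and suppose that $T\le1/(256\lambda^2)$. We show by induction that $t_k=4$ and $y_k\ge32$ for all $k\le T$.

This is true for $k=0$. Assume it for all indices $i<k$. By (22), formula (20) applies at each of these $x_i$. Hence $t_k=4$, and (22) gives $\|r_k\|\le\delta$. Moreover, for $i<k$ we have $y_{i+1}=(1-\lambda\alpha_i)y_i$ and
$$\|r_{i+1}\|^2=\left((1-\lambda\alpha_i)^2+\frac{\alpha_i^2}4\right)\|r_i\|^2\ge(1-8\lambda^2)\left(1+\frac{\alpha_i^2}8\right)\|r_i\|^2,$$
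where we used $2\lambda\alpha_i\le8\lambda^2+\alpha_i^2/8$. Multiplying these inequalities and using $(1-8\lambda^2)^k\ge1/2$, we get
$$4\ge\frac{\|r_k\|^2}{\|r_0\|^2}\ge\frac12\left(1+\frac18\sum_{i<k}\alpha_i^2\right).$$
Thus $\sum_{i<k}\alpha_i^2\le56$. By the Cauchy–Schwarz inequality, $\lambda\sum_{i<k}|\alpha_i|\le\lambda\sqrt{56k}\le1/2$. Consequently,
$$y_k=64\prod_{i<k}(1-\lambda\alpha_i)\ge64\Big(1-\lambda\sum_{i<k}|\alpha_i|\Big)\ge32,$$
which completes the induction.

In particular, $\|F(x_T)\|\ge32\mu$. By Remark 2, the stated accuracy can therefore be reached only if $T>1/(256\lambda^2)\ge c_0H_\Delta^2$. □

*Remark 3* Take $\Delta=0$ in Theorem 3 and let $\epsilon\le c_0\mu^2D^2$. With the parameters of [5, Theorems 3 and 4], Algorithms 3 and 4 of that paper have overshoot at most $\epsilon/2\le f(x_0)$. So they need $\Omega(H^2)$ iterations, for any rule for their coefficients $\sigma_k$.

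DF-SANE and N-DF-SANE have overshoot at most $\sum_k\theta_k$. For the choice $\theta_k=\|F(x_0)\|/(1+k)^2$ in [5, Section 5], this sum is at most $f(x_0)$ once $\|F(x_0)\|\ge4$. That can be arranged by multiplying $F$ by a constant, which changes neither $H$ nor $\kappa$. The same lower bound then applies.

Let $T(\Delta,\epsilon)$ be the smallest $T$ such that every problem satisfying A1–A3, in any dimension, admits a residual sequence with overshoot at most $\Delta$ and $\min_{k\le T}f(x_k)\le\epsilon$.

**Corollary 1** *Let $\kappa\ge2$, $H\ge\kappa^2$, $\Delta\in[0,+\infty]$ and $0<\epsilon\le c_0\mu^2D^2$. Then $T(\Delta,\epsilon)$ has the order (3), with absolute constants, and Algorithm 1 attains it. The condition $H\ge\kappa^2$ is not needed if $\Delta\le\mu L_JD^3$ or $\Delta=+\infty$.*

*Proof* If $H\ge\kappa^2$, then $\ell_0=16L_JD$ and $\Lambda_0\le2L_JD$, so the last term of (8) is $\mathcal O(H_\Delta^2)$. The same is true if $\Delta\le\mu L_JD^3$, since then $H_\Delta=H$. If $\Delta=+\infty$, that term vanishes. The upper bound now follows from Lemma 2 and Theorem 1.

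For the lower bound, first take $F(x)=\mu(I+\sqrt{\kappa^2-1}\,S)x$ on $\mathbb R^2$, with $\|x_0\|=D$. Then $\|F(x)\|=\kappa\mu\|x\|$, and for every $\alpha\in\mathbb R$,
$$\|x-\alpha F(x)\|^2=(1-2\alpha\mu+\alpha^2\kappa^2\mu^2)\|x\|^2\ge(1-\kappa^{-2})\|x\|^2\ge e^{-2/\kappa^2}\|x\|^2.$$
Hence
$$T(\Delta,\epsilon)\ge\frac{\kappa^2}2\log\frac{\kappa^2\mu^2D^2}{2\epsilon}\ge\frac{\kappa^2}4\log\frac{\kappa^2\mu^2D^2}{\epsilon}\ge1.$$
Theorem 2 gives $T(\Delta,\epsilon)\ge c_0H$ if $H\ge H_0$, and Theorem 3 gives $T(\Delta,\epsilon)\ge c_0H_\Delta^2$ if $H_\Delta\ge H_0$. If either condition fails, the corresponding term of (3) is bounded by an absolute constant. So $T(\Delta,\epsilon)$ is at least an absolute multiple of each of the three terms, and hence of their sum. □

## 5 Conclusion

For strongly monotone systems with Lipschitz continuous Jacobian, the quadratic factor in $H$ in the bounds of [5] can be replaced by an additive term linear in $H$, using only steps along the residual. In high dimension, this term is optimal among deterministic derivative-free methods. Residual methods attain it only by letting the merit function rise, and for $H\ge\kappa^2\ge4$ formula (3) gives the cost of every limit on that rise.

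Several questions remain open. Algorithm 1 uses the problem constants, and we do not know a line search that attains (3) without them. Theorem 2 does not cover randomized methods. For $H<\kappa^2$ and intermediate values of $\Delta$, our upper and lower bounds need not match. Finally, both examples have nonsymmetric Jacobians, so they do not determine the dependence on $H$ for gradient mappings.
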